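# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR OPTIMAL VECTOR QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let distributions $F_n$ on $\mathbb R^k$ converge weakly to $F$, and let $Q_n$ be an optimal $N$-level quantizer for $F_n$. Must a limit of the $Q_n$ be optimal for $F$? Abaya and Wise showed that it must, if the cost is a non-negative, continuous, nondecreasing function of the Euclidean error and each of its translates is uniformly integrable with respect to $\{F_n\}$. We prove this in full using only the Helly–Bray theorem and monotone convergence. The device is to pool all the codebooks from the $m$-th onward. Under setwise convergence the same proof needs only left continuity of the cost, and an example shows that this condition cannot simply be dropped. As an application, a sampled design scheme for $r$-th power distortion is justified under $r$-th moment conditions.

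## I. INTRODUCTION AND PRELIMINARIES

A quantizer is often designed for an approximation $F_n$ to the source distribution $F$. The approximation may be an empirical distribution, or one stage of the scheme of Linde, Buzo and Gray [9], which deforms an easy distribution into the desired one. If $F_n$ tends to $F$, is a limit of the optimal designs optimal for $F$? Abaya and Wise answered this for general cost functions in [1, Theorem 2.1], which is also Theorem 2.1 below. (We have not consulted the later journal article [2]; our comments concern the text of [1].)

The difficulty is that the integrand and the measure vary together. In [1] the integrands are shown to converge uniformly on compact sets and are dominated by translates of the cost placed around the limiting output vectors. A convergence theorem for varying measures, proved in an appendix, is then applied. For power costs one can use the Wasserstein metric instead, as in Pollard [10] and Graf and Luschgy [7]; see Jaffe [8] for metric spaces. For general costs, the shortest arguments known to us follow one of two routes. The first, used for $k$-means by Cuesta and Matrán [4], constructs almost surely convergent random vectors by Skorokhod's representation theorem; Fatou's lemma and Vitali's theorem then finish the proof. The second, used by Thorpe, Theil, Johansen and Cade [12], combines a cutoff argument with Fatou's lemma for weakly converging measures [6,11]. The proof of that lemma in [6] requires lower semicontinuous regularization and the portmanteau inequality for semicontinuous functions. There are also convergence theorems for equicontinuous integrands [5].

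The proof below is a single chain of inequalities whose two ends are integrals of bounded continuous functions that do not depend on $n$. It needs no coupling, no semicontinuous regularization, no uniform convergence and no theorem on varying integrands. Comparing a lower limit with an upper limit is the standard pattern for convergence of minimizers, and taking an infimum over a tail is the classical idea behind Fatou's lemma, used for varying measures in [6]. The simplification comes from taking that infimum over the codebooks. The result is the distance to a set, which is automatically continuous.

We use the setting of [1]. For a nonempty set $A\subset\mathbb R^k$, put $d(x,A)=\inf_{y\in A}\|x-y\|$, where the norm is Euclidean. The triangle inequality gives

$$|d(x,A)-d(x',A)|\le\|x-x'\|. \tag{1}$$

An $N$-level quantizer $Q$ has a codebook $A$ of $N$ points and sends each $x$ to a nearest point of $A$, with a fixed rule for ties. Given a nondecreasing cost $C_0:[0,\infty)\to[0,\infty)$, write $C(x)=C_0(\|x\|)$. The distortion is

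$$D(Q,F)=\int C(x-Q(x))\,dF(x)=\int C_0(d(x,A))\,dF(x).$$

An $N$-level quantizer is optimal if it minimizes the distortion among $N$-level quantizers. Adding points to a codebook cannot increase distortion, so it is then optimal among quantizers with at most $N$ levels.

We write $Q_n\to Q$ if $Q$ is a quantizer and $Q_n(x)\to Q(x)$ at each continuity point of $Q$. A quantizer is locally constant wherever the nearest codeword is unique. Hence its continuity points include its codewords, and they are dense, since ties lie on finitely many hyperplanes. Evaluating $Q_n$ at the codewords of $Q$ shows that a limit of $N$-level quantizers has at most $N$ levels.

A non-negative function $g$ is uniformly integrable with respect to $\{F_n\}$ if each $\int g\,dF_n$ is finite and

$$\lim_{a\to\infty}\ \sup_n\int_{\|x\|>a}g(x)\,dF_n(x)=0.$$

Weak convergence, $F_n\xrightarrow{w}F$, means convergence of the distribution functions at the continuity points of $F$. Setwise convergence, $F_n\xrightarrow{s}F$, means convergence of the probability of every Borel set. We need only the following basic facts about them.

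**Theorem 1.1.** *We have $\int f\,dF_n\to\int f\,dF$ if either (a) $F_n\xrightarrow{w}F$ and $f$ is bounded and continuous, or (b) $F_n\xrightarrow{s}F$ and $f$ is bounded and Borel measurable.*

Part (a) is the Helly–Bray theorem [3, Theorem 29.1], and is usually taken as the definition of weak convergence. Part (b) holds because a bounded Borel function is a uniform limit of simple functions.

## II. DEVELOPMENT

Throughout this section $Q_n$ is an optimal $N$-level quantizer for $F_n$, with codebook $A_n$, and $C(x-y)$ is uniformly integrable with respect to $\{F_n\}$ for each $y$. To begin, let $C_0$ be continuous and let $F_n\xrightarrow{w}F$.

Fix a competing quantizer $R$ with at most $N$ levels. Let $S$ be its codebook, and choose $y\in S$. For $m=1,2,\dots$ define

$$\rho_m(x)=\min\Big\{m,\ d\Big(x,\bigcup_{n\ge m}A_n\Big)\Big\},\qquad \sigma_m(x)=\min\{m,\ d(x,S)\},$$

$$\varepsilon_m=\sup_n\int_{\|x-y\|>m}C(x-y)\,dF_n(x).$$

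Uniform integrability gives $\varepsilon_m\to0$. For all $n\ge m$,

$$\int C_0(\rho_m)\,dF_n\ \le\ D(Q_n,F_n)\ \le\ D(R,F_n)\ \le\ \int C_0(\sigma_m)\,dF_n+\varepsilon_m. \tag{2}$$

The first inequality holds because the pooled codebook contains $A_n$. The second is the optimality of $Q_n$. The third holds because at each $x$ either $d(x,S)=\sigma_m(x)$ or $m<d(x,S)\le\|x-y\|$.

The functions $C_0(\rho_m)$ and $C_0(\sigma_m)$ are bounded by $C_0(m)$, and they are continuous by (1). Let $n\to\infty$ in (2). Theorem 1.1(a) and the bound $\sigma_m\le d(\cdot,S)$ give

$$\int C_0(\rho_m)\,dF\ \le\ \liminf_n D(Q_n,F_n)\ \le\ \limsup_n D(Q_n,F_n)\ \le\ D(R,F)+\varepsilon_m. \tag{3}$$

Now suppose that $Q_n\to Q$, and let $A$ be the codebook of $Q$. As $m$ grows, $\rho_m(x)$ increases to $\rho(x)=\liminf_n d(x,A_n)$. On the dense set of continuity points of $Q$ we have $\rho(x)=\lim\|x-Q_n(x)\|=d(x,A)$. By (1), $\rho(x)\le\rho(x')+\|x-x'\|$ for all $x,x'$, so $\rho$ is finite and continuous. Therefore

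$$\rho_m(x)\uparrow d(x,A)\quad\text{for every }x. \tag{4}$$

Letting $m\to\infty$ in (3), we obtain by monotone convergence

$$D(Q,F)\ \le\ \liminf_n D(Q_n,F_n)\ \le\ \limsup_n D(Q_n,F_n)\ \le\ D(R,F). \tag{5}$$

Since $R$ was arbitrary, $Q$ is optimal. The choice $R=Q$ shows that the distortions converge. This proves the theorem of Abaya and Wise.

**Theorem 2.1.** *Let $C_0$ be non-negative, nondecreasing and continuous on $[0,\infty)$. Let $F_n\xrightarrow{w}F$, and let $C(x-y)$ be uniformly integrable with respect to $\{F_n\}$ for each $y\in\mathbb R^k$. If $Q_n$ is an optimal $N$-level quantizer for $F_n$ and $Q_n\to Q$, then $Q$ is optimal for $F$ among quantizers with at most $N$ levels, and $D(Q_n,F_n)\to D(Q,F)$.*

The proof never follows individual codewords. It therefore needs no separate case when codewords merge or escape to infinity. It also allows $F$ to put mass on the boundaries of the cells of $Q$.

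Continuity of $C_0$ was used twice: in passing from (2) to (3), and in passing from (4) to (5). Suppose now that $F_n\xrightarrow{s}F$ and that $C_0$ is merely nondecreasing, hence Borel measurable. Theorem 1.1(b) justifies the first passage. Since the convergence in (4) is from below, the second needs only left continuity of $C_0$ at $d(x,A)$ for $F$-almost every $x$. (We regard $C_0$ as left continuous at $0$.) This condition is automatic when $F$ has a density, because $C_0$ has countably many jumps and the exceptional points lie on countably many spheres. We have proved the following.

**Theorem 2.2.** *Let $C_0$ be non-negative and nondecreasing on $[0,\infty)$. Let $F_n\xrightarrow{s}F$, and let $C(x-y)$ be uniformly integrable with respect to $\{F_n\}$ for each $y$. Let $Q_n$ be an optimal $N$-level quantizer for $F_n$, with $Q_n\to Q$. If $C_0$ is left continuous at $\|x-Q(x)\|$ for $F$-almost every $x$, then the conclusions of Theorem 2.1 hold. In particular, they hold if $C_0$ is left continuous or if $F$ has a density.*

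Theorem 2.2 of [1] is stated without any left continuity condition, and in that form it is false. Take $k=N=1$, let $F_n=F$ put mass $1/2$ at each of $-1$ and $1$, and set

$$C_0(t)=\begin{cases}0,&t<1,\\ 1,&t\ge1.\end{cases}$$

Uniform integrability is trivial. No point is at distance less than $1$ from both atoms, so every quantizer has distortion at least $1/2$. The quantizers $Q_n\equiv1/n$ attain this value. Their limit $Q\equiv0$ has distortion $1$.

We return to the setting of Theorem 2.1 and consider, as in [1], what happens when $\{Q_n\}$ is not assumed to converge. Inequality (3) did not use that assumption. Starting from any subsequence, refine it so that each of the $N$ codewords either converges or tends to infinity. Let $A$ be the set of finite limits.

Suppose that $A$ is nonempty, and let $Q$ be a quantizer with codebook $A$. If $x$ has a unique nearest point in $A$, then $Q_n(x)$ is bounded and each of its limit points is a nearest point of $A$ to $x$. Thus $Q_n(x)\to Q(x)$. If instead $x$ has a nearest point $z\ne Q(x)$, then $Q=z$ on the open segment from $x$ to $z$, so $Q$ is discontinuous at $x$. Hence $Q_n\to Q$ along the subsequence, and Theorem 2.1 applies.

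Suppose that $A$ is empty. Then $\rho_m\uparrow\infty$ everywhere, and (3) gives, for every $R$,

$$\sup_t C_0(t)\le\liminf_n D(Q_n,F_n)\le D(R,F)\le\sup_t C_0(t).$$

The lower limit is finite, since (2) bounds it by $C_0(m)+\varepsilon_m$. This yields the following alternative.

**Theorem 2.3.** *Assume the hypotheses of Theorem 2.1 other than the convergence of $\{Q_n\}$. Then either every subsequence of $\{Q_n\}$ has a further subsequence converging to an optimal quantizer for $F$, or $C_0$ is bounded and every quantizer with at most $N$ levels has distortion $\sup_t C_0(t)$ under $F$.*

All three theorems remain true if $D(Q_n,F_n)$ is only within $\delta_n$ of the infimum, where $\delta_n\to0$. This adds $\delta_n$ to the last two members of (2) and leaves (3) unchanged.

## III. APPLICATIONS

We revisit the applications in [1], taking $C_0(t)=t^r$ with $r>0$. This cost is unbounded, so the first alternative of Theorem 2.3 holds.

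The existence of optimal quantizers is immediate. If $\int\|x\|^r\,dF<\infty$, take $F_n=F$ and let $\{Q_n\}$ be a minimizing sequence. By the last remark of Section II, a subsequence converges to an optimal quantizer with at most $N$ levels.

For the design schemes of [9], let $(X_i,Z_i)$ be independent copies of a pair $(X,Z)$, where $X$ has distribution $F$ and

$$E\|X\|^r<\infty,\qquad E\|Z\|^r<\infty. \tag{6}$$

Let $a_i\in[0,1]$ tend to zero, and put $W_i=(1-a_i)X_i+a_iZ_i$. One scheme uses the distribution $F_n$ of $W_n$. The other uses the empirical distribution $\hat F_n$ of $W_1,\dots,W_n$. The choice $a_i=0$ gives ordinary empirical design.

Since $(1-a_n)X+a_nZ\to X$ pointwise, $F_n\xrightarrow{w}F$. At a continuity point $t$ of $F$, the indicators of the events $\{W_i\le t\}$ (coordinatewise) are independent and bounded, and their means tend to $F(t)$. The strong law of large numbers gives $\hat F_n(t)\to F(t)$ almost surely. Applying this on a countable dense set of continuity points and using monotonicity, we get $\hat F_n\xrightarrow{w}F$ almost surely.

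For uniform integrability, note that $\|W_i\|\le V_i=\|X_i\|+\|Z_i\|$. The $V_i$ are independent and identically distributed, and $EV_1^r<\infty$. If $\|x\|>a\ge\|y\|$, then $\|x-y\|^r\le2^r\|x\|^r$. Hence

$$\int_{\|x\|>a}\|x-y\|^r\,d\hat F_n(x)\le\frac{2^r}{n}\sum_{i=1}^nV_i^r\,\mathbf 1\{V_i>a\}. \tag{7}$$

Almost surely, for all integers $a$ at once, the right side converges to $2^rE[V_1^r;\,V_1>a]$, which tends to zero as $a\to\infty$. Any finitely many of the $\hat F_n$ are supported in a common ball. It follows that, almost surely, $\|x-y\|^r$ is uniformly integrable with respect to $\{\hat F_n\}$ for every $y$. The same expectation bounds the corresponding tail integral for each $F_n$, so uniform integrability holds for $\{F_n\}$ too.

Thus, under (6), every subsequence of the optimal quantizers for $F_n$ has a further subsequence converging to an optimal quantizer for $F$. The same is true almost surely for $\hat F_n$. For the sampled scheme, [1] assumed moments of order $2r$.

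## IV. CONCLUSION

Pooling the codebooks places the optimal distortions between the integrals of two fixed bounded continuous functions, up to a uniformly small tail. The theorem of Abaya and Wise then follows from the Helly–Bray theorem and monotone convergence. The same inequality gives their setwise theorem once a left continuity condition is added, and it settles when convergent subsequences exist.
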